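# A short proof of the finite-sample dominance of Mallows model averaging over least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nested linear models with homoscedastic normal errors of unknown variance, this note derives the exact mean squared error of the Mallows model averaging estimator. The weights are read off the lower envelope of a family of lines, and one integration by parts gives the risk. The formula corrects two coefficients in that of Zhang, Ullah and Zhao (2016), and yields their sufficient condition for dominance over least squares unchanged. For a fixed design, it also yields a necessary and sufficient condition.

*JEL classification:* C13, C21

*Keywords:* Exact risk; Mallows criterion; Nested models; Stein's lemma

## 1. Introduction

Averaging over candidate models is a standard alternative to selecting one of them. The weights may come from posterior probabilities (Hoeting et al., 1999), information criteria (Buckland et al., 1997) or the Mallows criterion (Hansen, 2007). For nested models, Mallows model averaging (MMA) is closely related to Stein shrinkage; see Peng (2024). Hansen (2014) showed that, under homoscedasticity, it has smaller asymptotic risk than ordinary least squares (OLS) when regressors enter in groups of at least four. For normal errors of known variance, Chen et al. (2023) reduced a related stacking problem to isotonic regression. They obtained a min–max formula for the weights, a link with penalized model selection and an exact risk formula.

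The closest work is Zhang et al. (2016), which treats a finite sample with normal errors and an estimated variance. It gives a formula for the mean squared error (MSE) of MMA and deduces a sufficient condition for dominance over OLS. Its proof, the only one I know in this setting, takes the form of the weights from Hansen (2014). It then expands the risk term by term, using matrix derivatives and the independence of the coefficient and variance estimators.

This note gives a shorter, self-contained proof under the same assumptions. It rests on two observations.

1. The Mallows criterion is an integral whose integrand can be minimized pointwise. No constrained quadratic program has to be solved.
2. The variance estimator is an inner product with the error vector, so it can be merged with the cross term of the loss. One divergence then gives the risk, with no appeal to independence or to chi-square moments.

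The only statistical result quoted is Stein's lemma, and its hypothesis is verified. Two coefficients of the earlier MSE formula need correction, as Section 3 explains, but the dominance result holds as originally stated.

Several ingredients are borrowed. Cumulative weights and the reduction to models with positive weight come from Hansen (2014). The lower envelope is a dual form of the convex minorant construction in isotonic regression, where formulas such as (A.3) below are classical (Barlow et al., 1972). Integration by parts in the residual vector is a form of the chi-square identity of Efron and Morris (1976); see also Fourdrinier et al. (2018).

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Estimation

Consider the model

$$
y=X\beta+e,\qquad e\sim N(0,\sigma^2I_n), \tag{2.1}
$$

where $X$ is a fixed $n\times p$ matrix of rank $p<n$ and $\sigma^2>0$ is unknown. If $X$ is random and these assumptions hold conditionally on $X$, then Theorem 1 and Corollary 1 follow by conditioning.

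The columns of $X$ form $M\ge2$ nonempty groups of sizes $k_1,\dots,k_M$. Model $m$ uses the first $v_m=k_1+\dots+k_m$ columns, so $v_M=p$. Write $P_m$ for the orthogonal projection onto their span and $\hat\beta_m$ for the restricted least squares estimator. Thus $X\hat\beta_m=P_my$ and $\hat\beta_M=\hat\beta_{OLS}$. Put

$$
r=y-P_My,\qquad \hat\sigma^2=\frac{\|r\|^2}{n-p},\qquad c=\frac{n-p-2}{n-p}.
$$

For nonnegative weights $w=(w_1,\dots,w_M)$ with sum one, let $\hat\beta(w)=\sum_m w_m\hat\beta_m$. The MMA estimator is $\hat\beta(\hat w)$, where $\hat w$ minimizes

$$
C(w)=\|y-X\hat\beta(w)\|^2+2\hat\sigma^2\sum_{m=1}^M w_mv_m \tag{2.2}
$$

over these weights. Appendix A.1 shows that $\hat w$ is almost surely unique.

## 3. MSE comparison

The MSE of an estimator $\hat\beta$ is $E\|X\hat\beta-X\beta\|^2$. For OLS it equals $E\|P_Me\|^2=p\sigma^2$.

Let $m_1<\dots<m_J$ be the random indices of the models with positive weight, and set $m_{J+1}=M$. For $j=1,\dots,J$, put

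$$
z_j=X\hat\beta_{m_{j+1}}-X\hat\beta_{m_j},\qquad d_j=v_{m_{j+1}}-v_{m_j}.
$$

Both $z_J$ and $d_J$ vanish when $m_J=M$. Define

$$
q=(\sigma^2+\hat\sigma^2)d_J-\|z_J\|^2+\sigma^2\hat\sigma^2\sum_{j=1}^{J-1}\frac{(cd_j-4)d_j}{\|z_j\|^2}. \tag{3.1}
$$

**Theorem 1.** *Under the assumptions of Section 2, for any group sizes,*

$$
E\|X\hat\beta(\hat w)-X\beta\|^2=p\sigma^2-Eq .
$$

The proof is in Appendix A.1. The dominance result of Zhang et al. (2016) follows by inspecting signs, as shown in Appendix A.2.

**Corollary 1.** *Under the assumptions of Section 2, if $ck_m\ge4$ for every $m\ge2$, then for all $\beta$ and $\sigma^2$,*

$$
E\|X\hat\beta(\hat w)-X\beta\|^2<E\|X\hat\beta_{OLS}-X\beta\|^2. \tag{3.2}
$$

**Remark (the correction).** As I read Theorem 1 of Zhang et al. (2016), from a copy in which some displays are corrupted, it has $2\sigma^2$ and $\sigma^4$ where (3.1) has $\sigma^2+\hat\sigma^2$ and $\sigma^2\hat\sigma^2$. Call that version $q_0$. It would have the same mean as $q$ if the indices $m_j$ did not depend on $\hat\sigma^2$. They do, and the identity with $q_0$ is false in general.

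For example, take $M=2$, $k_2=8$ and $n-p=4$. Then $ck_2=4$, so the sum in (3.1) vanishes. The variable $T=\|(P_2-P_1)y\|^2$ is independent of $\hat\sigma^2$, and its distribution function $F$ is strictly increasing on $(0,\infty)$. By (A.3), $m_J=1$ exactly when $T\le8\hat\sigma^2$. Hence

$$
E(q-q_0)=8E\{(\hat\sigma^2-\sigma^2)I(T\le8\hat\sigma^2)\}=8\operatorname{cov}\{\hat\sigma^2,F(8\hat\sigma^2)\}>0 .
$$

Theorem 1 also shows exactly how far the condition of Corollary 1 can be relaxed.

**Corollary 2.** *Under the assumptions of Section 2, with $X$ fixed, (3.2) holds for all $\beta$ and $\sigma^2$ if and only if*

$$
c\,\frac{k_{m+1}+\dots+k_M}{M-m}\ge4\qquad\text{for } m=1,\dots,M-1. \tag{3.3}
$$

*If (3.3) fails, MMA has strictly larger MSE than OLS for some $\beta$.*

Appendix A.3 gives the proof. Small groups are thus allowed when larger ones follow them: for $n-p=6$ and $M=3$, the sizes $k_2=1$ and $k_3=11$ satisfy (3.3). For $M=2$, MMA is a positive-part James–Stein estimator, and both conditions reduce to the classical bound on its shrinkage constant (Baranchik, 1970).

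## 4. Concluding remarks

For nested models with homoscedastic normal errors, the exact MSE of MMA follows from a pointwise minimization and one application of Stein's lemma. Nesting gives the integral form of the criterion and the orthogonality of the vectors $z_j$. Normality and homoscedasticity give the integration by parts. Non-nested models and other error distributions are not covered.

## Appendix

### A.1. Proof of Theorem 1

Stein's lemma (Stein, 1981) is used in the following form: if $h:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then under (2.1),

$$
E\{e^\top h(y)\}=\sigma^2E\{\operatorname{div}h(y)\}.
$$

**The weights.** Let $R_m=\|y-P_my\|^2$, and consider the lines $L_m(t)=tR_m+\hat\sigma^2v_m$. For $a<b$, the lines $L_a$ and $L_b$ cross at

$$
\tau_{ab}=\frac{\hat\sigma^2(v_b-v_a)}{\|(P_b-P_a)y\|^2}.
$$

Work on the set $G$ of those $y$ for which $R_1>\dots>R_M>0$ and the $\tau_{ab}$ differ from one another and from $1$. Its complement is the zero set of a nonzero polynomial, so $G$ is open and has full measure.

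Put $w_m^*=w_1+\dots+w_m$ and $w_0^*=0$. By nesting, $(y-P_ay)^\top(y-P_by)=R_{\max(a,b)}$. Therefore

$$
\begin{aligned}
C(w)&=\sum_{m=1}^M\left\{(w_m^{*2}-w_{m-1}^{*2})R_m+2\hat\sigma^2w_mv_m\right\}\\
&=2\sum_{m=1}^M\int_{w_{m-1}^*}^{w_m^*}L_m(t)\,dt\ \ge\ 2\int_0^1\min_mL_m(t)\,dt .
\end{aligned} \tag{A.1}
$$

The slopes decrease with $m$, so the lines on the lower envelope appear in the order of their indices. Equality therefore holds for exactly one weight vector: *$\hat w_m$ is the length of the part of $[0,1]$ on which $L_m$ is lowest.*

Write $t_j=\hat w^*_{m_j}$. For $j<J$, this is the point where $L_{m_j}$ crosses $L_{m_{j+1}}$. Also $L_{m_J}(1)\le L_M(1)$. Thus

$$
t_j=\frac{\hat\sigma^2d_j}{\|z_j\|^2}\quad(j<J),\qquad t_J=1,\qquad \Delta:=\hat\sigma^2d_J-\|z_J\|^2\ge0. \tag{A.2}
$$

For $m<M$ and $t\in[0,1]$, the inequality $t\le\hat w_m^*$ holds exactly when some $a\le m$ satisfies $L_a(t)\le L_b(t)$ for all $b>m$. Hence

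$$
\hat w_m^*=\max_{a\le m}\,\min_{b>m}\,\min(1,\tau_{ab}). \tag{A.3}
$$

In particular, the set $\{m_1,\dots,m_J\}$ is locally constant on $G$.

**The risk.** The estimation error is $X\hat\beta(\hat w)-X\beta=P_Me-\sum_{j\le J}t_jz_j$. The $z_j$ are orthogonal and lie in the range of $P_M$. By (A.2),

$$
\Big\|\sum_{j\le J}t_jz_j\Big\|^2=\hat\sigma^2\sum_{j\le J}t_jd_j-\Delta .
$$

Expanding the loss and substituting $\hat\sigma^2=e^\top r/(n-p)$ gives

$$
\|X\hat\beta(\hat w)-X\beta\|^2=\|P_Me\|^2-\Delta-e^\top h, \tag{A.4}
$$

where

$$
h=\sum_{j\le J}t_ju_j,\qquad u_j=2z_j-\frac{d_j}{n-p}\,r .
$$

Near any point of $G$, the vectors $z_j$ and $r$ are projections of $y$ onto fixed orthogonal subspaces of dimensions $d_j$ and $n-p$. So $\operatorname{div}u_j=2d_j-d_j=d_j$. For $j<J$, (A.2) gives

$$
u_j^\top\nabla t_j=2t_j\,u_j^\top\left(\frac r{\|r\|^2}-\frac{z_j}{\|z_j\|^2}\right)=-t_j\left(\frac{2d_j}{n-p}+4\right).
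$$

Consequently,

$$
\operatorname{div}h=d_J+\sum_{j<J}t_j(cd_j-4),\qquad\text{so that}\qquad q=\Delta+\sigma^2\operatorname{div}h. \tag{A.5}
$$

Taking expectations in (A.4) and applying Stein's lemma proves the theorem, once $h$ is known to be Lipschitz.

**The Lipschitz condition.** Since $\hat w_m^*=t_j$ for $m_j\le m<m_{j+1}$,

$$
h=\sum_{m<M}\hat w_m^*\,U_my,\qquad U_m=2(P_{m+1}-P_m)-\frac{k_{m+1}}{n-p}(I_n-P_M).
$$

Fix $a\le m<b$ and let $x=(P_b-P_a)y+r$. This is an orthogonal projection of $y$, and $U_my=U_mx$. The ratio $\tau_{ab}$ has the form $A/B$, where $A$ and $B$ are nonnegative quadratic forms in $x$ that vanish together only at $x=0$. Hence $f=\min(1,\tau_{ab})=A/\max(A,B)$ is a Lipschitz function of $x/\|x\|$. The triangle inequality gives

$$
\|x\|\,\left\|\frac{x}{\|x\|}-\frac{x'}{\|x'\|}\right\|\le2\|x-x'\|,
$$

so there is a constant $K$ with

$$
\|U_my\|\,|f(y)-f(y')|\le K\|y-y'\|\qquad(y,y'\in G).
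$$

This bound is preserved by finite maxima and minima, so by (A.3) it holds for $f=\hat w_m^*$. As $0\le f\le1$,

$$
\|f(y)U_my-f(y')U_my'\|\le(K+\|U_m\|)\,\|y-y'\| .
$$

Thus $h$ is Lipschitz on the dense set $G$, and it extends by continuity to a Lipschitz map on $\mathbb R^n$. ∎

### A.2. Proof of Corollary 1

The hypothesis gives $cd_j\ge4$ for $j<J$. By (A.2) and (A.5), $q\ge\sigma^2d_J\ge0$. The event $\tau_{M-1,M}>1$ has positive probability. On it, $L_M>L_{M-1}$ throughout $[0,1]$, so $m_J<M$ and $d_J>0$. Hence $Eq>0$. ∎

### A.3. Proof of Corollary 2

For $m<M$, put $\delta_m=ck_{m+1}-4$ and $D_m=\delta_m+\dots+\delta_{M-1}$. Condition (3.3) says that every $D_m$ is nonnegative.

**Sufficiency.** The sum of $\delta_m$ over $m_j\le m<m_{j+1}$ is at most $cd_j-4$ when $j<J$. When $j=J$ it is at most $d_J$, and it is strictly smaller if $m_J<M$. By (A.2) and (A.5),

$$
q\ge\sigma^2\sum_{m<M}\hat w_m^*\delta_m=\sigma^2\sum_{m<M}\hat w_mD_m\ge0 .
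$$

The first inequality is strict on the event $m_J<M$, which has positive probability, as in A.2. Hence $Eq>0$.

**Necessity.** Suppose that some $D_m$ is negative. Choose $0=\gamma_0<\gamma_1<\dots<\gamma_{M-1}$ such that

$$
\Gamma:=\sum_{m<M}\gamma_m\delta_m=\sum_{m<M}(\gamma_m-\gamma_{m-1})D_m<0 .
$$

Take $\theta$ in the range of $X$ with $\|(P_{m+1}-P_m)\theta\|^2=k_{m+1}/\gamma_m$ for each $m<M$. Let $X\beta=\lambda\theta$ with $\lambda\to\infty$. Then $\hat\sigma^2$ does not depend on $\lambda$, and

$$
\tau_{m,m+1}=\frac{\hat\sigma^2\hat\gamma_m}{\lambda^2},\qquad \hat\gamma_m:=\frac{k_{m+1}}{\|(P_{m+1}-P_m)(\theta+e/\lambda)\|^2}\to\gamma_m .
$$

Fix a sufficiently small $\varepsilon>0$. On the event $\|e\|\le\varepsilon\lambda$, the $\hat\gamma_m$ are uniformly bounded and strictly increasing in $m$, and $\hat\sigma^2/\lambda^2\le\varepsilon^2$. So $0<\tau_{12}<\dots<\tau_{M-1,M}<1$ almost surely on this event. Every line then appears on the envelope, and

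$$
\lambda^2q=\sigma^2\hat\sigma^2\sum_{m<M}\hat\gamma_m\delta_m .
$$

By (A.2) and (A.5), $|q|$ is at most a constant times $\sigma^2+\hat\sigma^2$. The complementary event has exponentially small probability, so it contributes $o(\lambda^{-2})$ to $Eq$ by the Cauchy–Schwarz inequality. Dominated convergence now gives $\lambda^2Eq\to\sigma^4\Gamma<0$. By Theorem 1, the MSE of MMA exceeds $p\sigma^2$ for large $\lambda$. ∎
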